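\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{claim}{Claim}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{\mathsf{vol}}}
\newcommand{\dist}{\operatorname{\mathsf{dist}}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Streaming Ellipsoidal Rounding from Halfspaces\\ Requires Polynomially Many Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One pass and polynomial memory suffice to round a polytope given by a stream of vertices, or an origin-symmetric polytope given by a stream of halfspaces. We prove that the remaining case, a general polytope given by halfspaces, is much harder. Suppose the algorithm is told that $B_2^d\subseteq P\subseteq\kappa B_2^d$, where $\kappa\ge d^4$, and only has to achieve the approximation factor $\sqrt\kappa$. With $S$ bits of memory it still needs $\Omega\big((d/\log S)^{1/3}\log\kappa\big)$ passes. On instances of polynomial size with $n$ halfspaces, $p\le d^{1/3}$ passes require $\Omega(n/p^3)$ bits. These bounds hold for all randomized algorithms, and they also apply to linear programming.

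We give two algorithms with approximation factor $O(d)$ which show that our lower bound construction is optimal at both ends of its range. With $p\le c\log\kappa$ passes, the optimal memory is $\kappa^{\Theta(d/p)}$, up to polynomial factors. For large $\kappa$, the optimal number of passes is $\Theta(d\log n/\log S)$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how to approximate a convex polytope by an ellipsoid when the polytope is presented as a stream of linear inequalities. An \emph{ellipsoidal rounding} of $P\subset\R^d$ consists of an origin-centered ellipsoid $\cE$, a center $c$, and a number $\alpha\in(0,1]$ with
\begin{equation}\label{eq:rounding}
c+\alpha\cE\subseteq P\subseteq c+\cE .
\end{equation}
Its \emph{approximation factor} is $1/\alpha$. John's theorem \cite{john} guarantees the factor $d$ for every convex body, and $\sqrt d$ for symmetric ones.

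Makarychev, Manoj, and Ovsiankin \cite{mmo23} showed that a streaming algorithm can come close to this guarantee. Given the \emph{vertices} of a polytope with $B_2^d\subseteq P\subseteq\kappa B_2^d$, their algorithm makes one pass, stores $O(d^2)$ numbers, and achieves the factor $O(d\log\kappa)$. In many applications of rounding, such as sampling, volume estimation, and linear programming, the polytope is instead described by its constraints.

\paragraph{Rounding from halfspaces.}
For origin-symmetric polytopes the description makes no difference. Polarity exchanges vertices with facets and turns one rounding into another, so one pass achieves the factor $O(\sqrt{d\log\kappa})$ for either description \cite{mmo22}. This argument breaks down for general polytopes. The algorithm of \cite{mmo23} has to move its center, and moving the center of polarity changes the polar body by a projective map, which does not preserve \eqref{eq:rounding}. We ask whether some other method works.

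\begin{problem}[Streaming ellipsoidal rounding from halfspaces]\label{prob:main}
An algorithm is given $d$, $n$, and $\kappa$. It makes $p$ passes, each in the same order, over halfspaces $H_i=\{x\in\R^d:\ip{a_i,x}\le1\}$, $i=1,\dots,n$. It is promised that $P=H_1\cap\dots\cap H_n$ satisfies
\[B_2^d\subseteq P\subseteq\kappa B_2^d.\]
With probability at least $2/3$, it must output an ellipsoidal rounding of $P$.
\end{problem}

The promise already supplies an interior point and a rounding with factor $\kappa$. The task is to improve on it. We take the coordinates of each $a_i$ to have $O(\log\kappa)$ bits. The \emph{memory} $S$ of an algorithm is the number of bits it carries from one item of the stream to the next. We place no limit on its computation.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:main}, is that Problem~\ref{prob:main} needs a number of passes that is polynomial in $d$ and linear in $\log\kappa$. We first state two algorithms against which it can be measured.

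\subsubsection{Algorithmic results}

Both algorithms match John's factor up to a constant. The cost of the first does not depend on the length of the stream.

\begin{theorem}\label{thm:few}
For every $p\ge1$, a deterministic algorithm (Algorithm~\ref{alg:few}) solves Problem~\ref{prob:main} with approximation factor $4(d+1)$ in at most $p$ passes. It stores at most $10p\,\kappa^{d/p}$ halfspaces.
\end{theorem}

In particular, $O(d\log\kappa)$ passes suffice with memory polynomial in $d$ and $\log\kappa$. The second algorithm removes the dependence on the aspect ratio.

\begin{theorem}\label{thm:free}
For every integer $\lambda\ge1$, a randomized algorithm (Algorithm~\ref{alg:free}) solves Problem~\ref{prob:main} with approximation factor $4(d+1)$ in at most $(d+1)\lambda+d$ passes. It stores $O(d^3\lambda n^{1/\lambda})$ halfspaces and $O(d(\lambda+\log n))$ further bits.
\end{theorem}

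\subsubsection{Lower bounds}

In the following statements, $d$ exceeds a sufficiently large absolute constant and $\kappa\ge d^4$. We let $\cA$ be any randomized algorithm that solves Problem~\ref{prob:main} with approximation factor $\sqrt\kappa$, using $p$ passes and $S$ bits of memory.

\begin{theorem}\label{thm:main}
Suppose that $d\log\kappa\le S\le e^{d/12}$ and $n\ge S^8$. Put $D=d/\log S$ and $M=\min\{\log n/\log S,\ \log\kappa\}$. Then
\[p=\Omega\Big(\min\big\{(DM)^{1/3}\log^{2/3}\kappa,\ DM\big\}\Big).\]
In particular, if $n\ge S^{\log\kappa}$, then
\[p=\Omega\bigg(\Big(\frac{d}{\log S}\Big)^{1/3}\log\kappa\bigg).\]
\end{theorem}

The assumption $S\ge d\log\kappa$ is harmless, since an algorithm can ignore extra memory. Theorems~\ref{thm:few} and~\ref{thm:main} show that, with polynomial memory and long streams, the number of passes is $d^{\Theta(1)}\log\kappa$. Polynomially many passes remain necessary even with memory $\exp(d^{0.99})$.

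The same construction gives the following bounds in other ranges of the parameters.

\begin{theorem}\label{thm:ends}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item If $p\le c\log\kappa$, $n\ge\kappa^d$, and $S\ge d\log\kappa$, then $S\ge\kappa^{cd/p}$.
\item If $\kappa\ge n^d$, $n\ge S^8$, and $S\ge d\log\kappa$, then $p=\Omega(d\log n/\log S)$.
\item Fix $a\ge2$ and let $d$ be large in terms of $a$. If $\kappa=d^4$, $d^2\le n\le d^a$, and $p\le d^{1/3}$, then $S=\Omega(n/p^3)$.
\end{enumerate}
\end{theorem}

Part~1 matches Theorem~\ref{thm:few}, up to the constant in the exponent and a factor polynomial in $d\log\kappa$. Part~2 matches Theorem~\ref{thm:free} up to a constant factor when $S\ge(d\log\kappa)^9$: take $\lambda=\lceil2\log n/\log S\rceil$. Part~3 says that, on instances of polynomial size, $d^{1/3}$ passes save only a fixed polynomial in $d$ compared with storing the entire input.

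Our hard instances also apply to two other basic problems.

\begin{corollary}\label{cor:other}
Theorems~\ref{thm:main} and~\ref{thm:ends} remain true if $\cA$ instead solves either of the following problems with probability $2/3$.
\begin{enumerate}
\item \emph{Linear programming.} For $P$ as in Problem~\ref{prob:main} and $\opt=\max_{x\in P}x_1$, output a number between $\opt$ and $\sqrt\kappa\cdot\opt$.
\item \emph{Convex hull membership.} Given a point $u$ and a stream of $n$ points whose convex hull $Z$ satisfies $B_2^d\subseteq Z\subseteq\kappa B_2^d$, distinguish $u\in Z$ from $u\notin\sqrt\kappa\,Z$.
\end{enumerate}
\end{corollary}

The second problem is posed in the vertex model of \cite{mmo23}. One pass approximates $Z$ within $O(d\log\kappa)$ if the algorithm may choose the center of dilation. If the center is prescribed, even the factor $\sqrt\kappa$ takes polynomially many passes. Thus the freedom to move the center is essential to the results of that paper.

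\subsection{Related work and open questions}

\paragraph{Streaming ellipsoidal roundings.}
One-pass algorithms for symmetric polytopes are due to Makarychev, Manoj, and Ovsiankin \cite{mmo22} and to Woodruff and Yasuda \cite{wy22}. The latter authors also approximate the John ellipsoid of a symmetric polytope in $O(\eps^{-1}\log(n/d))$ passes \cite{wy24}. The lower bound in \cite{mmo23} concerns monotone one-pass algorithms. The space lower bounds of Agarwal and Sharathkumar \cite{as} and of \cite{wy22} apply to arbitrary one-pass algorithms. We borrow their idea of hiding one vector among many nearly orthogonal ones.

\paragraph{Rounding in other models.}
Lee and Sidford \cite{ls15} compute an $O(d)$ rounding of an intersection of halfspaces offline with an interior point method. Liu, Peng, Stepin, and Tang \cite{lpst} prove a nearly cubic lower bound on the number of membership queries needed for isotropic rounding.

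\paragraph{Streaming linear programming.}
Chan and Chen \cite{cc} studied linear programming in multiple passes. Assadi, Karpov, and Zhang \cite{akz} adapted Clarkson's algorithm \cite{clarkson} to solve LP-type problems of combinatorial dimension $\nu$ in $O(\nu\lambda)$ passes, storing about $n^{1/\lambda}\operatorname{poly}(\nu)$ constraints. For the John ellipsoid, $\nu=\Theta(d^2)$, so Theorem~\ref{thm:free} saves a factor $d$ in passes at the cost of a constant in the approximation. Liu, Song, Zhang, Zhang, and Zhou \cite{lszzz} solve linear programs to accuracy $\eps$ in $\widetilde O(\sqrt d\log(1/\eps))$ passes and $\widetilde O(d^2)$ space, where $\widetilde O$ hides powers of $\log n$.

The lower bounds in \cite{cc,gm,akz} are for dimensions two and three, and give about $\log n/\log S$ passes. Assadi, Chen, and Khanna \cite{ack} prove polynomial pass lower bounds for weighted minimum cut, for memory that is subquadratic in the number of vertices. We know of no published lower bound on passes that grows with $d$ and allows arbitrary polynomial memory. Such a bound cannot come from total communication, because two parties can solve a linear program by exchanging polynomially many bits \cite{vww}.

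\paragraph{Parallel convex optimization.}
Nemirovski \cite{nem} proved that minimizing a convex function to accuracy $\eps$ with $K$ first-order queries per round takes $\Omega((d/\log(Kd))^{1/3}\log(1/\eps))$ rounds. Theorem~\ref{thm:main} has the same form, with memory in place of queries. It does not follow from oracle bounds, since a streaming algorithm sees every constraint in every pass and may compute arbitrary functions of them.

\paragraph{Open questions.}
We do not determine the exponent of $d$ between the two ranges where our bounds are tight. For linear programs of polynomial size, it lies between $1/3$ and $1/2$ by Corollary~\ref{cor:other} and \cite{lszzz}. We also do not know whether $d^{1-\Omega(1)}\log\kappa$ passes suffice with polynomial memory when the length of the stream is unrestricted.

\section{Summary of Techniques}

\subsection{Rounding algorithms (Theorems~\ref{thm:few} and~\ref{thm:free})}

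The first algorithm maintains a body $Q\supseteq P$ and keeps a halfspace only if it removes enough volume from $Q$. After a pass, either $Q$ has become much smaller or no halfspace removes more than a tenth of it. In the second case, $P$ contains a floating body of $Q$, and hence a constant multiple of its inertia ellipsoid.

The second algorithm uses Clarkson's reweighting \cite{clarkson}, implemented in a stream as in \cite{akz}. We stop before any ellipsoid is known to be feasible. At that point we have $(d+1)\lambda$ large ellipsoids, and each halfspace contains all but fewer than $\lambda$ of them. A centerpoint of their centers then lies deep inside $P$. This gives a rounding with polynomial factor, which the first algorithm refines.

\subsection{Lower bound (Theorems~\ref{thm:main} and~\ref{thm:ends})}

We reduce from pointer chasing. Alice and Bob each hold a map on $[N]$, where $N$ is much larger than $S$, and they want to follow the two maps alternately. We have to encode many steps in few dimensions, with a gap that survives in a polytope of aspect ratio $\kappa$.

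\paragraph{Lipschitz maps as halfspaces.}
Suppose $F$ is a $1$-Lipschitz map on a finite subset of Euclidean space and $y'=F(y)$. Then
\[\|y'-F(w)\|^2\le\|y-w\|^2\qquad\text{for every }w.\]
Conversely, the inequality for $w=y$ forces $y'=F(y)$. These inequalities become linear after the standard lifting that replaces $\|y\|^2$ and $\|y'\|^2$ by new variables. A player can therefore describe a Lipschitz map by halfspaces without knowing where it will be evaluated. Such inequalities have long served as cutting planes for computing fixed points \cite{stw}. Here we use them to build hard instances.

\paragraph{A chain of blocks.}
Split the coordinates into $k$ blocks of dimension $\ell\approx d/k$, and represent $[N]$ in each block by nearly orthogonal unit vectors. Every map on $[N]$ then has Lipschitz constant $1+O(\sqrt{\log N/\ell})$. A chain of $k$ maps amplifies errors by $\exp(O(\sqrt{k^3\log N/d}))$. This is a constant when $k\approx(d/\log N)^{1/3}$.

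\paragraph{Reusing the blocks.}
To gain the factor $\log\kappa$, we close the chain into a cycle and go around it $m$ times. Each block stores a word of $m$ pointers, one for each lap, at geometrically decreasing scales. The map that closes the cycle shifts every pointer to the next finer scale. This makes a full lap a contraction, and its fixed point records all $km$ steps of the pointer chase. The constraints determine the fixed point accurately enough to read its last letter when $m\approx\log\kappa$. Different choices of $k$ and $m$ give all of our lower bounds.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B_2^d$ for its unit ball, and $[N]$ for $\{1,\dots,N\}$. Logarithms are natural unless a base is shown. For a convex body $Q$, let $c_Q$ and $\Sigma_Q$ be the mean and covariance of the uniform distribution on $Q$, and let $\cE_Q=\Sigma_Q^{1/2}B_2^d$. The \emph{John ellipsoid} of $Q$ is the unique ellipsoid of largest volume contained in $Q$.

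\subsection{Geometry}

We use the following classical results.

\begin{claim}[\cite{john,ball}]\label{claim:john}
If $c+\cE$ is the John ellipsoid of $Q\subset\R^d$, then $Q\subseteq c+d\cE$. If $Q=-Q$, then $c=0$ and $Q\subseteq\sqrt d\,\cE$. If $Q$ is the intersection of a ball with finitely many halfspaces, then the intersection of the ball with some at most $\nu=d(d+3)/2$ of them has the same John ellipsoid.
\end{claim}

\begin{claim}[{\cite[Theorem 4.1]{kls}}]\label{claim:kls}
Every convex body $Q\subset\R^d$ satisfies $Q\subseteq c_Q+(d+1)\cE_Q$.
\end{claim}

\begin{claim}[{\cite[Lemmas 5.4 and 5.5]{lv}}]\label{claim:lv}
A log-concave real random variable $\xi$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr[\xi\ge0]\ge1/e$.
\end{claim}

\begin{claim}[Centerpoint theorem \cite{rado}]\label{claim:center}
For any $c_1,\dots,c_J\in\R^d$, there is a point $c$ such that every closed halfspace containing $c$ contains $c_j$ for at least $J/(d+1)$ indices $j$.
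\end{claim}

\subsection{Communication complexity}

In the pointer chasing problem $\mathsf{PC}_{N,T}$, Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Write $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Define $z_0=1$ and $z_j=f_j(z_{j-1})$. The players must determine the parity of $z_T$. The following bound is due to Yehudayoff, who sharpened a theorem of Nisan and Wigderson \cite{nw}.

\begin{claim}[\cite{yeh}]\label{claim:pc}
There is an absolute constant $c_0>0$ such that every public-coin protocol that sends at most $T-2$ messages, and solves $\mathsf{PC}_{N,T}$ with probability at least $2/3$ on every input, communicates at least $c_0N/T-T\log_2N$ bits.
\end{claim}

The result is usually stated for $T-1$ messages and a specified first speaker. Allowing one message fewer makes the first speaker irrelevant.

\section{Multi-Pass Ellipsoidal Rounding}

This section contains the proofs of Theorems~\ref{thm:few} and~\ref{thm:free}.

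\subsection{Rounding with few passes}

We start with the stopping criterion of Algorithm~\ref{alg:few}.

\begin{claim}\label{claim:floating}
If a halfspace $H$ satisfies $\vol(Q\setminus H)\le\vol(Q)/10$, then $c_Q+\frac14\cE_Q\subseteq H$.
\end{claim}
\begin{proof}
Write $H=\{x:\ip{a,x}\le b\}$ and $s=(a^\top\Sigma_Qa)^{1/2}$. If the conclusion fails, then $b<\ip{a,c_Q}+s/4$. For $X$ uniform in $Q$, Claim~\ref{claim:lv} applies to $\xi=\ip{a,X-c_Q}/s$. Hence
\[\Pr[X\notin H]\ge\Pr[\xi\ge1/4]\ge1/e-1/4>1/10,\]
contrary to the assumption.
\end{proof}

\begin{algorithm}[ht]
\caption{Rounding with at most $p$ passes}\label{alg:few}
\begin{algorithmic}[1]
\State $Q\gets\kappa B_2^d$. Define $V_j=\kappa^{d(1-j/p)}\vol(B_2^d)$ for $0\le j\le p$.
\For{$j=1,\dots,p$}
  \For{each halfspace $H$ in the stream}
    \If{$\vol(Q\setminus H)>V_j/10$} store $H$ and set $Q\gets Q\cap H$ \EndIf
  \EndFor
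  \If{$\vol(Q)\ge V_j$} \textbf{break} \EndIf
\EndFor
\State \Return $c=c_Q$, $\cE=(d+1)\cE_Q$, $\alpha=1/(4(d+1))$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We always have $Q\supseteq P\supseteq B_2^d$, so the test $\vol(Q)\ge V_j$ succeeds for $j=p$ at the latest. Suppose it succeeds after pass $j$. Immediately after $H$ is processed in that pass, $\vol(Q\setminus H)\le V_j/10$. This remains true as $Q$ shrinks. Claim~\ref{claim:floating} therefore applies to the final $Q$ and every halfspace of the stream. Together with Claim~\ref{claim:kls}, it gives
\[c_Q+\tfrac14\cE_Q\subseteq P\subseteq Q\subseteq c_Q+(d+1)\cE_Q.\]

For the memory, observe that $\vol(Q)\le V_{j-1}$ at the start of any pass $j$. Each halfspace stored in that pass removes volume more than $V_j/10$. Thus at most $10V_{j-1}/V_j=10\kappa^{d/p}$ halfspaces are stored per pass.
\end{proof}

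\subsection{Removing the dependence on the aspect ratio}

Algorithm~\ref{alg:free} uses the parameters
\[J=(d+1)\lambda,\qquad W=\lceil100n^{1/\lambda}\rceil,\qquad r=W\nu J,\]
with $\nu$ as in Claim~\ref{claim:john}. For a halfspace $H$, let $v_j(H)$ be the number of indices $i\le j$ for which the ellipsoid $c_i+\cE_i$ computed by the algorithm is not contained in $H$.

\begin{algorithm}[ht]
\caption{Rounding with $O(d\lambda)$ passes}\label{alg:free}
\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
  \State In one pass, draw $r$ independent halfspaces, giving $H$ the weight $W^{v_{j-1}(H)}$.
  \State Let $c_j+\cE_j$ be the John ellipsoid of their intersection with $\kappa B_2^d$.
\EndFor
\State Let $c$ be a centerpoint of $c_1,\dots,c_J$, and let $\cE$ be the John ellipsoid of $K=\bigcap_j\cE_j$.
\State Change coordinates so that $c+\cE$ becomes $B_2^d$.
\State Run Algorithm~\ref{alg:few} with aspect ratio $2d^{3/2}$ and $d$ passes.
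\State \Return its output, in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:weights}
With probability at least $0.97$, every halfspace $H$ of the stream has $v_J(H)<\lambda$.
\end{claim}
\begin{proof}
We use the sampling argument of \cite{clarkson,gw}. Condition on the first $j-1$ rounds and draw $r+1$ independent halfspaces from the current distribution. Call a draw \emph{essential} if it does not contain the John ellipsoid determined by the ball and the other $r$ draws. By Claim~\ref{claim:john}, some set of at most $\nu$ draws determines the same John ellipsoid as all $r+1$. No draw outside this set is essential. By symmetry, the last draw is essential with probability at most $\nu/r$.

Consequently, the halfspaces that fail to contain $c_j+\cE_j$ carry at most a $\nu/r$ fraction of the weight in expectation. For $\Phi_j=\sum_{i=1}^nW^{v_j(H_i)}$, this gives
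\[\E\Phi_J\le n(1+W\nu/r)^J=n(1+1/J)^J\le en.\]
By Markov's inequality, $\Phi_J<100n\le W^\lambda$ with probability at least $0.97$. On this event $v_J(H)<\lambda$ for every $H$.
\end{proof}

\begin{claim}\label{claim:coarse}
If $v_J(H)<\lambda$ for every $H$ in the stream, then $c+\cE\subseteq P\subseteq c+2d^{3/2}\cE$.
\end{claim}
\begin{proof}
Take a halfspace $H=\{x:\ip{a,x}\le1\}$ of the stream. By Claim~\ref{claim:center}, at least $\lambda$ indices $j$ satisfy $\ip{a,c_j}\ge\ip{a,c}$. One of them also satisfies $c_j+\cE_j\subseteq H$, and then $c+K\subseteq c+\cE_j\subseteq H$. Hence $c+K\subseteq P$, and in particular $c\in P$.

For every $j$, Claim~\ref{claim:john} gives $P\subseteq c_j+d\cE_j$. Since $c\in P$, it follows that $P-c\subseteq2d\cE_j$. Thus $P\subseteq c+2dK$. The body $K$ is symmetric, so $\cE\subseteq K\subseteq\sqrt d\,\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
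By Claims~\ref{claim:weights} and~\ref{claim:coarse}, the promise needed by Algorithm~\ref{alg:few} holds with probability at least $0.97$. Theorem~\ref{thm:few} then gives the factor $4(d+1)$. The number of passes is at most $J+d$.

Each ellipsoid $c_j+\cE_j$ can be stored as $\nu$ halfspaces that determine it. The weight of $H$ is computed from these when $H$ arrives. Weighted reservoir sampling needs $r$ further halfspaces and a running total, which is at most $nW^J$ and so has $O(d(\lambda+\log n))$ bits. The final call stores $O(d^{5/2})$ halfspaces. The total number of halfspaces is $O(d^3\lambda n^{1/\lambda})$.
\end{proof}

\section{Lower Bound}

This section contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:ends} and of Corollary~\ref{cor:other}. The construction has three integer parameters: an even number of blocks $k$ with $2\le k\le d/6$, a number of laps $m\ge1$, and an alphabet size $N\ge\max\{m,2\}$. Put
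\[T=km,\qquad \ell=\lfloor d/k\rfloor-2.\]
Then $\ell\ge d/(2k)$ and $1+k(\ell+1)\le d$. Fix an instance $(f_A,f_B)$ of $\mathsf{PC}_{N,T}$.

\subsection{Pointer chasing as a fixed point problem}\label{sec:words}

For $0<\eps\le1/2$, define a metric on words $w=(w_1,\dots,w_m)\in[N]^m$ by
\[\dist_\eps(w,w')^2=\sum_{b\,:\,w_b\ne w'_b}\eps^{2(b-1)}.\]
Its diameter is less than $2$, and distinct words are at distance at least $\eps^{m-1}$. The next claim embeds this metric in $\R^\ell$ with a distortion that does not grow with $m$. We prove it in Section~\ref{sec:details}.

\begin{claim}\label{claim:embed}
There is a number $\rho\ge1$, depending only on $N$ and $\ell$, with
\[\log\rho=O\bigg(\sqrt{\frac{\log N}{\ell}}+\frac{\log N}{\ell}\bigg),\]
such that for every $0<\eps\le1/(2\rho)$ some map $\varphi:[N]^m\to\R^\ell$ satisfies
\begin{equation}\label{eq:embed}
\dist_\eps(w,w')\le\|\varphi(w)-\varphi(w')\|\le\rho\,\dist_\eps(w,w')\qquad\text{for all }w,w'.
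\end{equation}
\end{claim}

Take this $\rho$, set $\eps=\frac12\rho^{-k}$, and fix the corresponding map $\varphi$. These choices do not depend on $(f_A,f_B)$. After a translation, one word is mapped to the origin, so $\|\varphi(w)\|\le2\rho$ for all $w$.

Define maps $F_1,\dots,F_k$ on words by
\begin{align*}
F_1(w)&=\big(f_A(1),f_A(w_1),\dots,f_A(w_{m-1})\big),\\
F_t(w)&=\big(f_t(w_1),\dots,f_t(w_m)\big)\qquad(2\le t\le k).
\end{align*}
Alice knows $F_t$ for odd $t$, and Bob knows it for even $t$. Applying a function letter by letter creates no new disagreements between two words, and a shift by one position scales each remaining disagreement by $\eps$. Hence, in the metric $\dist_\eps$, the map $F_1$ is $\eps$-Lipschitz and the others are $1$-Lipschitz. Set $\Lambda_1=\rho^2\eps^2$ and $\Lambda_t=\rho^2$ for $t\ge2$. By \eqref{eq:embed},
\begin{equation}\label{eq:lip}
\|\varphi(F_t(w))-\varphi(F_t(w'))\|^2\le\Lambda_t\|\varphi(w)-\varphi(w')\|^2,
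\end{equation}
and our choice of $\eps$ gives
\begin{equation}\label{eq:loop}
\Lambda_1\Lambda_2\cdots\Lambda_k=\rho^{2k}\eps^2=1/4.
\end{equation}

The pointer sequence defines the words
\[w^{(t)}=(z_t,z_{k+t},\dots,z_{(m-1)k+t}),\qquad 1\le t\le k.\]
We read block indices cyclically, so that index $0$ means index $k$. Because $k$ is even, $f_{bk+t}=f_t$ for every $b$. Therefore
\begin{equation}\label{eq:fixed}
w^{(t)}=F_t(w^{(t-1)})\qquad\text{for all }1\le t\le k.
\end{equation}
For $t=1$ this says that $F_1(z_k,z_{2k},\dots,z_{mk})=(z_1,z_{k+1},\dots,z_{(m-1)k+1})$. The last letter of $w^{(k)}$ is $z_T$, whose parity the players want.

\subsection{The hard polytope}

Name the first $1+k(\ell+1)$ coordinates of $x\in\R^d$ as
\[(\tau,\ y_1,h_1,\ \dots,\ y_k,h_k),\qquad \tau=x_1,\quad y_t\in\R^\ell,\quad h_t\in\R.\]
For a block $t$ and a word $w$, define the linear form
\[q_{t,w}(x)=h_t-2\ip{\varphi(w),y_t}+\|\varphi(w)\|^2\,\tau.\]
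If $\tau=1$ and $h_t=\|y_t\|^2$, then $q_{t,w}(x)=\|y_t-\varphi(w)\|^2$. Let $\gamma=\eps^{2(m-1)}$. We use two families of linear forms:
\begin{align}
&\Lambda_t\,q_{t-1,w}(x)-q_{t,F_t(w)}(x)&&\text{for all }t\in[k]\text{ and }w\in[N]^m,\label{eq:link}\\
&q_{k,w}(x)-\gamma\tau&&\text{for all }w\in[N]^m\text{ with }w_m\text{ even}.\label{eq:test}
\end{align}
The first family enforces the maps $F_t$. The second keeps block $k$ away from the words that end in an even letter.

The coefficient vector of $q_{t,w}$ has norm at most $1+4\rho+4\rho^2\le9\rho^2$. So each form $g$ in \eqref{eq:link} or \eqref{eq:test} has norm at most $G=18\rho^4$. Round the coefficient vector of $-g/(2G)$ to a vector $a_g$ with $O(\log\kappa)$-bit coordinates, making an error of norm at most $1/(2\kappa)$. Then $\|a_g\|\le1$, and every $x\in\kappa B_2^d$ satisfies
\begin{equation}\label{eq:slack}
g(x)\ge0\quad\Longrightarrow\quad\ip{a_g,x}\le1\quad\Longrightarrow\quad g(x)\ge-3G.
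\end{equation}
Let $R$ be a power of two with $\kappa/(2\sqrt d)\le R\le\kappa/\sqrt d$. Our polytope is
\[P=\big\{x\in\R^d:\ \ip{a_g,x}\le1\text{ for all }g,\quad \tau\ge-1,\quad \|x\|_\infty\le R\big\}.\]
It satisfies $B_2^d\subseteq P\subseteq\kappa B_2^d$ and is defined by at most
\[n_0=(k+1)N^m+2d+1\]
halfspaces. Alice can write down those from \eqref{eq:link} with $t$ odd, and Bob can write down all the others.

We now show that the extent of $P$ along the $\tau$-axis reveals the parity of $z_T$. Put
\[\omega_0=28k\rho^2(4\rho^{2k})^m,\qquad \omega_1=\frac{\kappa}{8\rho^2\sqrt d}.\]

\begin{claim}\label{claim:odd}
If $z_T$ is odd, then $P$ contains a point with $\tau\ge\omega_1$.
\end{claim}
\begin{proof}
Define $x^\star$ by $\tau=1$, $y_t=\varphi(w^{(t)})$, and $h_t=\|y_t\|^2$, with all other coordinates zero. Then $q_{t,w}(x^\star)=\|\varphi(w^{(t)})-\varphi(w)\|^2$. By \eqref{eq:fixed} and \eqref{eq:lip},
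\[q_{t,F_t(w)}(x^\star)=\|\varphi(F_t(w^{(t-1)}))-\varphi(F_t(w))\|^2\le\Lambda_t\,q_{t-1,w}(x^\star),\]
so every form in \eqref{eq:link} is nonnegative at $x^\star$. If $w_m$ is even, then $w\ne w^{(k)}$, and \eqref{eq:embed} gives $q_{k,w}(x^\star)\ge\gamma$. So every form in \eqref{eq:test} is nonnegative as well.

Since $\|x^\star\|_\infty\le4\rho^2$, the point $x=Rx^\star/(4\rho^2)$ has $\|x\|_\infty\le R$. The forms are linear, so they are nonnegative at $x$. By \eqref{eq:slack}, $x\in P$. Its first coordinate is $R/(4\rho^2)\ge\omega_1$.
\end{proof}

\begin{claim}\label{claim:even}
If $z_T$ is even, then every point of $P$ has $-1\le\tau\le\omega_0-1$.
\end{claim}
\begin{proof}
Let $x\in P$ and write $e_t=q_{t,w^{(t)}}(x)$, with $e_0=e_k$. Apply \eqref{eq:slack} to the form \eqref{eq:link} with $w=w^{(t-1)}$. By \eqref{eq:fixed}, we obtain
\[e_t\le\Lambda_te_{t-1}+3G\qquad(1\le t\le k).\]
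The multipliers $\Lambda_t$ are positive, so we can substitute each of these inequalities into the next, whatever the signs of the $e_t$. Going once around the cycle and using \eqref{eq:loop} gives
\[e_k\le\tfrac14e_k+3G\sum_{t=1}^k\rho^{2(k-t)},\qquad\text{hence}\qquad e_k\le4kG\rho^{2k-2}.\]
The word $w^{(k)}$ ends in the even letter $z_T$, so it appears in \eqref{eq:test}. Using \eqref{eq:slack} again, and $k\ge2$,
\[\gamma\tau\le e_k+3G\le6kG\rho^{2k-2}=108k\rho^{2k+2}.\]
As $1/\gamma=(4\rho^{2k})^{m-1}$, we get $\tau\le27k\rho^2(4\rho^{2k})^m\le\omega_0-1$. The inequality $\tau\ge-1$ is one of the constraints.
\end{proof}

\subsection{The reduction}

\begin{claim}\label{claim:reduction}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that $n\ge n_0$, that $2p\le T-2$, and that
\begin{equation}\label{eq:budget}
C_1m\bigg(1+\sqrt{\frac{k^3\log N}{d}}+\frac{k^2\log N}{d}\bigg)\le\log\kappa.
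\end{equation}
Then $2pS\ge c_0N/T-T\log_2N$.
\end{claim}
\begin{proof}
Since $\ell\ge d/(2k)$, Claim~\ref{claim:embed} gives $k\log\rho=O\big(\sqrt{k^3\log N/d}+k^2\log N/d\big)$. For a large enough $C_1$, condition \eqref{eq:budget} therefore implies $(2\rho^{2k})^{2m}\le\kappa^{1/16}$. We also have $\rho^4\le\rho^{2km}$, $k\le d/6$, and $d^{3/2}\le\kappa^{3/8}$. Thus
\begin{equation}\label{eq:gap}
\frac{\omega_1}{\omega_0}=\frac{\kappa}{224k\sqrt d\,\rho^4(4\rho^{2k})^m}
\ge\frac{\kappa}{38d^{3/2}(2\rho^{2k})^{2m}}
\ge\frac{\kappa^{9/16}}{38}>\sqrt\kappa,
\end{equation}
where the last step uses that $d$, and hence $\kappa$, is large.

The players run $\cA$ on the stream consisting of Alice's halfspaces followed by Bob's. Bob repeats a halfspace as often as needed to make the length $n$. They send each other the memory of $\cA$ whenever the stream passes from one player to the other.

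At the end Bob holds the output $c+\cE$. Suppose it is a valid rounding with factor $\sqrt\kappa$, and consider its width along the $\tau$-axis. If $z_T$ is odd, this width is at least $\omega_1$, by Claim~\ref{claim:odd} and because $0\in P$. If $z_T$ is even, it is at most $\sqrt\kappa\,\omega_0<\omega_1$, by Claim~\ref{claim:even} and \eqref{eq:gap}. Bob can therefore announce the parity of $z_T$.

This protocol succeeds with probability at least $2/3$. Including the announcement, it sends $2p\le T-2$ messages of at most $S$ bits each. Claim~\ref{claim:pc} completes the proof.
\end{proof}

It is convenient to restate this with the alphabet size eliminated. From now on, write $L=\log\kappa$, $\sigma=\log S$, and $C_2=4C_1$.

\begin{claim}\label{claim:master}
Suppose that $S\ge dL$, that $n\ge S^{8m}$, and that
\begin{equation}\label{eq:master}
C_2m\Big(1+\sqrt{k^3\sigma/d}+k^2\sigma/d\Big)\le L.
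\end{equation}
Then $p\ge km/2$.
\end{claim}
\begin{proof}
Take $N=S^4$. Condition \eqref{eq:master} implies \eqref{eq:budget}. It also gives $m\le L$, so $m\le N$ and $T\le dL\le S$. Since $N\ge4d$, we have $n_0\le N^{m+1}\le S^{8m}\le n$.

Suppose that $2p<T$. As $T$ is even, $2p\le T-2$, and Claim~\ref{claim:reduction} yields
\[S^2\ge2pS\ge c_0S^3-4S\log_2S.\]
This is false, because $S\ge d$ is large.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $12\le D\le d$. Set
\[m=\bigg\lfloor\min\Big\{\frac{\log n}{8\sigma},\ \frac{L}{3C_2}\Big\}\bigg\rfloor,
\qquad
k^\star=\min\bigg\{\frac D6,\ D^{1/3}\Big(\frac{L}{3C_2m}\Big)^{2/3}\bigg\}.\]
Since $n\ge S^8$ and $L$ is large, $m\ge1$ and $m=\Theta(M)$. Moreover, $n\ge S^{8m}$. Both terms in the definition of $k^\star$ are at least $2$. Let $k$ be the largest even integer not exceeding $k^\star$, so that $k^\star/2\le k\le d/6$.

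Because $k\le D$, we have $k^2/D\le\sqrt{k^3/D}\le L/(3C_2m)$. Hence each of the three summands on the left of \eqref{eq:master}, after multiplication by $C_2m$, is at most $L/3$. Claim~\ref{claim:master} gives
\[p\ge\frac{k^\star m}{4}=\Omega\big(\min\{DM,\ (DM)^{1/3}L^{2/3}\}\big).\]
If $n\ge S^L$, then $M=L$ and the minimum equals $D^{1/3}L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
\emph{Part 1.} Let $c=1/(16C_2)$ and suppose that $\sigma<cdL/p$. Take $k=2$ and $m=p+1\le2p$. Then $S^{8m}\le\kappa^{16cd}\le n$. Using $\sqrt{8s}\le1+2s$ with $s=\sigma/d$, we bound the left side of \eqref{eq:master} by
\[2C_2p\,(2+6\sigma/d)\le4C_2cL+12C_2cL=L.\]
Claim~\ref{claim:master} now gives $p\ge p+1$, a contradiction.

\emph{Part 2.} Let $k$ be the largest even integer not exceeding $d/(6C_2)$, and let $m=\lfloor\log n/(8\sigma)\rfloor\ge1$. Each of the three summands in \eqref{eq:master} is at most $k\sigma$. The left side is therefore at most
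\[3C_2mk\sigma\le dm\sigma\le d\log n\le L.\]
Claim~\ref{claim:master} gives $p\ge km/2=\Omega(d\log n/\log S)$.

\emph{Part 3.} Take $m=1$, $k=2p+2\le4d^{1/3}$, and $N=\lfloor n/(2k+2)\rfloor$. Then $n_0\le n/2+2d+1\le n$. The left side of \eqref{eq:budget} is $O(\sqrt{a\log d}+ad^{-1/3}\log d)$, which is less than $4\log d$ for large $d$. By Claim~\ref{claim:reduction},
\[2pS\ge c_0N/k-k\log_2N.\]
The first term on the right is $\Omega(n/p^2)$, and $n/p^2\ge d^{4/3}$. The second is only $O(ad^{1/3}\log d)$. Thus $S=\Omega(n/p^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
The output of $\cA$ was used only in Claim~\ref{claim:reduction}, to recover the parity of $z_T$. By Claims~\ref{claim:odd} and~\ref{claim:even} and by \eqref{eq:gap}, we have $\opt\le\omega_0$ if $z_T$ is even and $\opt>\sqrt\kappa\,\omega_0$ if it is odd. A solution of the first problem distinguishes these cases.

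For the second problem, the players replace each halfspace $\{x:\ip{a_i,x}\le1\}$ of $P$ by the point $\kappa a_i$. Since $P$ is bounded, the convex hull of these points is $Z=\kappa P^\circ$, where $P^\circ$ is the polar of $P$. Hence $B_2^d\subseteq Z\subseteq\kappa B_2^d$. For $s>0$, the point $(s,0,\dots,0)$ lies in $Z$ exactly when $s\cdot\opt\le\kappa$. Take $u=(\kappa/\omega_0,0,\dots,0)$, which both players know. Then $u\in Z$ if $z_T$ is even, and $u\notin\sqrt\kappa\,Z$ if $z_T$ is odd.
\end{proof}

\section{Details of the Embedding in Section~\ref{sec:words}}\label{sec:details}

\begin{proof}[Proof of Claim~\ref{claim:embed}]
Let $\eta=\sqrt{10\log N/\ell}$. In both cases below we choose vectors $v_{b,i}\in\R^\ell$ for $b\in[m]$ and $i\in[N]$, and take $\varphi$ to be a multiple of
\[\psi(w)=\sum_{b=1}^m\eps^{b-1}v_{b,w_b}.\]
For distinct words $w,w'$, write $\delta=\dist_\eps(w,w')$ and $s=\eps^{b_0-1}$, where $b_0$ is the first position at which they differ. Then $s\le\delta\le s/\sqrt{1-\eps^2}$.

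\paragraph{Case I ($\eta\le1/16$).}
Choose the $mN\le N^2$ vectors independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. By Hoeffding's inequality, the inner product of a given pair exceeds $\eta$ in absolute value with probability at most $2e^{-\ell\eta^2/2}=2N^{-5}$. There are fewer than $N^4/2$ pairs, so we can fix a choice for which this never happens.

The difference $\psi(w)-\psi(w')$ is a linear combination of these unit vectors. Its coefficient vector $\beta$ has the entries $\eps^{b-1}$ and $-\eps^{b-1}$ for each position $b$ where the words differ. Thus $\|\beta\|_2^2=2\delta^2$ and $\|\beta\|_1\le2s/(1-\eps)\le4\delta$. Expanding the square gives
\[\big|\,\|\psi(w)-\psi(w')\|^2-2\delta^2\big|\le\eta\|\beta\|_1^2\le16\eta\delta^2.\]
So $\varphi=\psi/\sqrt{2(1-8\eta)}$ satisfies \eqref{eq:embed} with $\rho^2=(1+8\eta)/(1-8\eta)\le1+32\eta$. In particular, $\log\rho\le16\eta$.

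\paragraph{Case II ($\eta>1/16$).}
Let $\theta=N^{-1/\ell}$. The balls of radius $\theta$ around a maximal $\theta$-separated subset of $B_2^\ell$ cover $B_2^\ell$. Comparing volumes shows that the subset has at least $\theta^{-\ell}=N$ points. Use $N$ of them as $v_{b,1},\dots,v_{b,N}$, for every $b$.

Set $\rho=8/\theta$, so that $\eps\le\theta/16$. Position $b_0$ contributes a vector of length between $\theta s$ and $2s$ to $\psi(w)-\psi(w')$. The later positions together contribute length at most $2s\eps/(1-\eps)\le\theta s/7$. Since $s\le\delta\le1.01s$, it follows that
\[\theta\delta/2\le\|\psi(w)-\psi(w')\|\le4\delta.\]
So $\varphi=2\psi/\theta$ satisfies \eqref{eq:embed}. Finally, $\log N/\ell>1/2560$ in this case, and hence $\log\rho=\log8+\log N/\ell=O(\log N/\ell)$.
\end{proof}

\begin{thebibliography}{LSZZZ23}
\small

\bibitem[ACK19]{ack} S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In \emph{STOC}, 2019.

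\bibitem[AKZ19]{akz} S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.

\bibitem[AS10]{as} P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. In \emph{SODA}, 2010.

\bibitem[Bal92]{ball} K. Ball. Ellipsoids of maximal volume in convex bodies. \emph{Geometriae Dedicata}, 41, 1992.

\bibitem[CC07]{cc} T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. \emph{Discrete \& Computational Geometry}, 37, 2007.

\bibitem[Cla95]{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[GM08]{gm} S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. In \emph{ICALP}, 2008.

\bibitem[GW01]{gw} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

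\bibitem[Joh48]{john} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948.

\bibitem[KLS95]{kls} R. Kannan, L. Lov\'asz, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete \& Computational Geometry}, 13, 1995.

\bibitem[LPST26]{lpst} Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

\bibitem[LS15]{ls15} Y. T. Lee and A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. In \emph{FOCS}, 2015. arXiv:1503.01752.

\bibitem[LSZZZ23]{lszzz} S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In \emph{ICALP}, 2023.

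\bibitem[LV07]{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[MMO22]{mmo22} Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. In \emph{COLT}, 2022. arXiv:2206.07250.

\bibitem[MMO23]{mmo23} Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460, 2023.

\bibitem[Nem94]{nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.

\bibitem[NW93]{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Rad46]{rado} R. Rado. A theorem on general measure. \emph{Journal of the London Mathematical Society}, 21, 1946.

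\bibitem[STW93]{stw} K. Sikorski, C. W. Tsay, and H. Wo\'zniakowski. An ellipsoid algorithm for the computation of fixed points. \emph{Journal of Complexity}, 9, 1993.

\bibitem[VWW20]{vww} S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In \emph{SODA}, 2020.

\bibitem[WY22]{wy22} D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In \emph{FOCS}, 2022. arXiv:2204.03790.

\bibitem[WY24]{wy24} D. P. Woodruff and T. Yasuda. John ellipsoids via lazy updates. In \emph{NeurIPS}, 2024. arXiv:2501.01801.

\bibitem[Yeh20]{yeh} A. Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 29, 2020.

\end{thebibliography}

\end{document}
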